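# What Unlabeled Data Are Worth to a Looped In-Context Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. (2025) showed that deep or looped linear attention can use unlabeled demonstrations from a binary Gaussian mixture, and they proposed looping a frozen foundation model for the same purpose. We determine what looping can achieve for an arbitrary model and an arbitrary task prior. Let $R(k)$ be one minus the squared loss of the model given $k$ labeled demonstrations. With $m$ labeled and $u$ unlabeled examples, we show that: (1) Any model, used as a black box, can be looped to reach the smallest solution of $r=R(m+ur)$, up to an arbitrarily small slack. This holds in every dimension, even for constant $m$. The number of calls is polynomial if a constant fraction of the examples is labeled, and quasi-polynomial otherwise. (2) No procedure can guarantee more with a number of calls subexponential in $m+ur$. (3) For every prior and every positive label fraction, the limiting Bayes-optimal performance solves the same equation. Consequently, a model pretrained to optimality on fully labeled prompts becomes an optimal semi-supervised learner when looped, provided its learning curve has diminishing returns. We apply the theory to one-layer linear attention and to sparse mixtures.

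## 1 Introduction

Models such as TabPFN (Hollmann et al., 2025) are pretrained on fully labeled prompts and then deployed with frozen weights. Their users often have few labels and many unlabeled examples. Li et al. (2025) studied this situation as semi-supervised in-context learning (SS-ICL) on a binary Gaussian mixture model (GMM). They proved that an optimal one-layer linear attention model ignores unlabeled data, while deeper or looped models can use them. They also reported gains from looping TabPFN on its own pseudo-labels.

Their theory concerns linear attention under an isotropic prior. It gives no guarantee for looping a general model, and they leave the optimal semi-supervised algorithm open. The empirical picture is mixed as well: Kobialka et al. (2026) find that plain self-training usually hurts their tabular model. This leads to our main question:

> ***Q:*** *What is an unlabeled example worth to an in-context learner, and can looping collect that value?*

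The answer depends on the model only through its supervised learning curve. Call one minus the squared loss the *skill* of a predictor, and let $R(k)$ be the model's expected skill given $k$ labeled demonstrations. At skill $r$, one unlabeled example can be exchanged for $r$ labeled ones. With $m$ labeled and $u$ unlabeled examples, repeated exchange stops at a solution of

$$r=R(m+ur).\tag{1}$$

Our contributions are as follows.

⋄ **Any model can be looped to its first fixed point (§3.1).** We give a loop that attains the smallest solution of (1). The model may be discontinuous or randomized, and it may behave arbitrarily on unusual prompts. The loop can start from constantly many labels and a skill of order $1/u$.

⋄ **The first fixed point is a barrier (§3.2).** Passing it requires exponentially many calls in the worst case. The upper and lower bounds agree up to a factor $1\pm\epsilon$ in the sample sizes.

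⋄ **The same equation governs the Bayes risk (§4).** For an arbitrary prior, we compute the semi-supervised Bayes risk from the supervised learning curve. Looping is Bayes-optimal whenever the fixed point is unique.

⋄ **Applications (§5).** Looped one-layer linear attention reaches the Bayes limit with any diverging number of labels. For sparse means, two rounds enlarge the polynomial-time region of Azar and Nadler (2024).

### 1.1 Related Work

**Semi-supervised ICL and Self-training.** Besides Li et al. (2025), Liu and Yang (2026) construct and train transformers that emulate expectation-maximization. Oymak and Gulcu (2021) and Frei et al. (2022) analyze particular self-training rules on mixtures. Lelarge and Miolane (2019) compute the Bayes risk for the isotropic prior, and Gu and Obuchi (2024) analyze message passing for labeled-unlabeled mixtures. Each of these works fixes a learner or a prior.

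**Message Passing with General Denoisers.** Equation (1) is a form of state evolution. The closest algorithmic work inserts a general denoiser into approximate message passing (Metzler et al., 2016). The analyses of Berthier et al. (2020) and Reeves (2025) assume Lipschitz denoisers; see Ranasinghe et al. (2026) for work on discontinuous ones. We assume neither regularity nor concentration, observe only predictions, and track skills that vanish polynomially.

Our proof uses Gaussian conditioning (Bolthausen, 2014; Bayati and Montanari, 2011) and orthogonalized iterates (Montanari and Wu, 2024). Refilling used directions with fresh noise appears as a coupling device in Reeves (2025); here it is part of the algorithm. We also borrow resampling from a sufficient statistic (Axelrod et al., 2024) and gradient-based dimension reduction (Diakonikolas et al., 2024).

**Bayes Limits for General Priors.** Reeves (2020) and Chen et al. (2022) prove variational formulas for low-rank models whose free energy concentrates. Theorem 3 follows the Hamilton–Jacobi approach of the latter, with a pinning argument in the style of Montanari (2008). For the present model it needs no concentration assumption and no relation between dimension and sample size.

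## 2 Problem Setup and Preliminaries

We write $P_V$ for the orthogonal projection onto $V$, $P_V^\perp=I-P_V$, and $\Phi$ for the standard normal distribution function.

### 2.1 Semi-supervised Data Model

We use the model of Li et al. (2025), with features divided by the noise level $\sigma$, and put $s=1/\sigma$. A *task* is a vector $\mu\in\mathbb R^d$ with $\|\mu\|\le s$. Examples are independent copies of

$$y\sim\mathrm{Unif}\{\pm1\},\qquad x=y\mu+\xi,\qquad \xi\sim\mathcal N(0,I_d).$$

We observe $m$ examples with labels and $u$ without, and set $n=m+u$. The *skill* of a predictor $f:\mathbb R^d\to[-1,1]$ is

$$S_\mu(f)=1-\mathbb E(y-f(x))^2 .$$

With $g\sim\mathcal N(0,1)$, define

$$\phi(q)=\mathbb E\tanh(q+\sqrt q\,g)=\mathbb E\tanh^2(q+\sqrt q\,g).$$

This function is strictly increasing and concave, with $\phi(0)=0$, $\phi'(0)=1$ and $\phi<1$ (Deshpande et al., 2017). Hence it is 1-Lipschitz, $\phi(cq)\ge c\phi(q)$ for $c\in[0,1]$, and $\phi(q)/q$ is bounded away from zero on $(0,s^2]$. Since $\mathbb E[y\mid x]=\tanh\langle\mu,x\rangle$, every predictor satisfies

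$$S_\mu(f)\le\phi(\|\mu\|^2).\tag{2}$$

For a weight vector $w$ we put $S_\mu(w)=\phi(\langle w,\mu\rangle^2/\|w\|^2)$, with $S_\mu(0)=0$. This is the skill of the best function of $\langle w,x\rangle$.

### 2.2 In-context Learners and Learning Curves

A *learner* is any measurable, possibly randomized, map from fully labeled prompts to predictors or to weight vectors. A *call* submits one prompt, after which the returned predictor can be evaluated at any query point. The *learning curve* of a learner $\mathcal A$ on the task $\mu$ is

$$R(k)=\mathbb E\,S_\mu(\mathcal A(D_k)),$$

where $D_k$ consists of $k$ independent labeled examples. For real $k\ge0$, let $\bar R(k)=\max\{0,R(0),\dots,R(\lfloor k\rfloor)\}$.

## 3 Looping an Arbitrary In-context Learner

### 3.1 The Loop Reaches the First Fixed Point

Let $U=\mathbf y\mu^\top+\Xi$ be the matrix of unlabeled features, where $\mathbf y$ holds the hidden labels. If a unit vector $a$ is independent of $\Xi$, then $U^\top a\sim\mathcal N(\langle\mathbf y,a\rangle\mu,I)$. This is the sufficient statistic of $\langle\mathbf y,a\rangle^2$ labeled examples. Calibrated pseudo-labels of skill $r$ give $\langle\mathbf y,a\rangle^2\approx ur$, which suggests (1).

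Pseudo-labels do depend on $\Xi$, but we arrange that they do so through only a few directions. The loop discards those directions and refills them with synthetic values. This requires two unknown scalars per round, which we find by random search and validation.

The loop stores its evidence in two paths: $H$ in $\mathbb R^d$ for the task, and $\Lambda$ for the hidden labels. We write $|H|$ and $|\Lambda|$ for their durations. To *extend a path by* $(c,h)$ is to continue it for time $c^2$ along a Brownian bridge with total increment $ch$. If $h\sim\mathcal N(c\theta,I)$, the new piece is a Brownian motion with drift $\theta$. Paths are sampled only at the times needed.

**Algorithm 1.** Put $\eta=\epsilon/13$, $\rho=1-\eta$ and $\mathcal G=n^{-2}\mathbb Z\cap[-n,n]$. Hold out $\lfloor\eta m/2\rfloor$ labeled examples for calibration. Hold out another $\lfloor\eta m/2\rfloor$ labeled and $\lfloor\eta u\rfloor$ unlabeled examples for selection. Let $m',u'$ be the remaining counts. Below, $\xi_i',\gamma,\zeta_i,g_j$ are fresh standard Gaussians at each use.

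*One run.* Replace every remaining feature $x_i$ by $\rho x_i+\sqrt{1-\rho^2}\,\xi_i'$, and stack the unlabeled ones into $U$. Start both paths at the origin, and extend $H$ by $(\rho\sqrt{m'},\ \sum_{\text{labeled}}y_ix_i/\sqrt{m'})$. Write $V_t=\mathrm{span}(v_1,\dots,v_t)$ and $A_t=\mathrm{span}(a_1,\dots,a_t)$. For $t=1,\dots,T$:

1. **Call the learner.** Draw a uniform integer $0\le k\le\min(n,\rho^2|H|)$ and set
$$\bar z=\frac{\rho^2}{k}H(k/\rho^2)+\sqrt{\frac{1-\rho^2}{k}}\,\gamma .$$
Submit the $k$ examples $(\tilde y_i(\bar z+\zeta_i-\bar\zeta),\ \tilde y_i)$, where the $\tilde y_i$ are random signs and $\bar\zeta$ is the mean of the $\zeta_i$. For $k=0$, submit the empty prompt. Let $w_t$ be the returned weight vector. If the learner returns a predictor, obtain $w_t$ from it by Lemma 2.

2. **Score the unlabeled data.** Normalize $P_{V_{t-1}}^\perp w_t$ to get $v_t$. Draw a uniform guess $\hat c_t\in\mathcal G$ for $c_t=\langle\mu,v_t\rangle$. Extend $\Lambda$ by
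$$\Big(\rho\hat c_t,\ \ P_{A_{t-1}}^\perp Uv_t+\sum_{j<t}(\rho\hat c_t\hat b_j+g_j)a_j\Big).$$

3. **Pseudo-label.** Round $|\Lambda|$ down to a value $q\in\{0\}\cup\{\rho^j:j\in\mathbb Z\}$. Normalize $P_{A_{t-1}}^\perp\tanh\Lambda(q)$ to get $a_t$. Draw a uniform guess $\hat b_t\in\mathcal G$ for $b_t=\langle\mathbf y,a_t\rangle$. Extend $H$ by
$$\Big(\rho\hat b_t,\ \ P_{V_t}^\perp U^\top a_t+\sum_{j\le t}(\rho\hat b_t\hat c_j+g_j)v_j\Big).$$

A zero vector normalizes to zero, and the corresponding extension is skipped. The run returns the normalized $w_T$.

*Validation.* Perform $n^{C_0T}$ runs with independent randomness, where $C_0=C_0(\epsilon,s)$ is a large integer. Select the output $w$ with the largest mean of $\langle w,x\rangle^2$ on the selection set. Return $\hat\mu=\hat c\,w$, where $\hat c$ is the mean of $y\langle w,x\rangle$ on the calibration set.

The algorithm is given neither a prior nor the learning curve.

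**Theorem 1.** *For $s>0$ and $\epsilon\in(0,1/2)$ there are constants $m_0,C$ such that the following holds for all $d\ge1$, $m\ge m_0$, $u\ge0$ and $1\le T\le\sqrt n$. Take any learner and any task, and define*

$$r_0=0,\qquad r_t=\bar R\big((1-\epsilon)(m+ur_{t-1})\big).$$

*Algorithm 1 uses at most $n^{CT}$ calls and $\mathrm{poly}(d)\,n^{CT}$ evaluations and arithmetic operations. With probability at least $1-\epsilon$, the predictor $\tanh\langle\hat\mu,x\rangle$ has skill at least $r_T-\epsilon$. For $T=\lceil\epsilon^{-1}\log(n/m)\rceil+1$,*

$$r_T\ \ge\ r_{\rm loop}:=\inf\big\{r\ge0:\ \bar R\big((1-2\epsilon)(m+ur)\big)\le r\big\}.\tag{3}$$

The proof is in Appendix A.2. The slack inside the recursion is multiplicative, which matters when labels are scarce. A model whose skill at $k$ labels is only $k/d$ still makes progress once $u$ exceeds $d$ by a constant factor. We summarize the theorem as follows:

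> *To any in-context learner at skill $r$, an unlabeled example is worth $r$ labeled ones.*

### 3.2 No Black-box Procedure Can Pass It

The next result shows that this exchange rate cannot be improved. The learner below would be essentially perfect with slightly more than $m+ur$ labels.

**Theorem 2.** *For $s>0$ and $\epsilon\in(0,1/2)$ there are constants $c,K_0>0$ such that the following holds. Let $0\le r\le\phi(s^2)-\epsilon$ and $K=m+ur\ge K_0$. In every sufficiently large dimension there is a distribution over pairs of a task and a learner such that:*

*(i) Every pair has $R(k)\ge r$ for all $k$, and $R(k)\ge\phi(s^2)-e^{-cK}$ for $(1+\epsilon)K\le k\le n$.*

*(ii) Every procedure that sees the $n$ examples and makes at most $e^{cK}$ adaptive calls, on arbitrary prompts, returns a predictor of expected skill at most $r+e^{-cK}$.*

The proof is in Appendix A.3. Up to $e^{-cK}$, the curve in (i) dominates on $\{0,\dots,n\}$ every curve with $\bar R((1+\epsilon)(m+ur))\le r$. No lower bound on the learning curve can therefore guarantee progress beyond such an $r$. This matches (3).

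## 4 When Is Looping Bayes-Optimal?

We now compare the loop with the best predictor that knows the prior and has unlimited computation. Let $\pi_n$ be arbitrary priors on the ball of radius $s$ in $\mathbb R^{d_n}$, with arbitrary dimensions $d_n$.

The *supervised Bayes learner* returns $\mathbb E[y\mid x,D_k]$, which minimizes the pretraining loss on fully labeled prompts. Let $R_\mu$ be its curve on the task $\mu$, and set

$$\mathsf R_n(\kappa)=R_\mu(\lfloor\kappa n\rfloor),\qquad \kappa\in[0,1],\quad\mu\sim\pi_n.$$

This function is random because tasks may differ in difficulty. Let $S_n^\star$ be the largest expected skill attainable from $m$ labeled and $u$ unlabeled examples.

Suppose $m/n\to p\in[0,1)$. For a nondecreasing function $\mathsf R$, we call $r\in[0,\phi(s^2)]$ a *fixed point* if

$$\mathsf R(\kappa-)\le r\le\mathsf R(\kappa+)\quad\text{at}\quad\kappa=p+(1-p)r,$$

with the convention $\mathsf R(0-)=0$. This is equation (1), allowing for jumps.

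**Theorem 3.** *(i) Every subsequence has a further subsequence along which $\mathsf R_n$ converges in law in $L^1[0,1]$ to a random nondecreasing function with values in $[0,\phi(s^2)]$.*

*(ii) Suppose $\mathsf R_n$ converges in law to $\mathsf R$. Let $\mathsf K(r)$ be the Lebesgue measure of $\{\kappa\in[0,1]:\mathsf R(\kappa)<r\}$. Let $r_{\min}$ and $r_{\max}$ be the smallest and largest maximizers on $[0,\phi(s^2)]$ of*

$$\Psi(r)=\int_0^{\phi^{-1}(r)}\big[p+(1-p)\phi(q)-\mathsf K(\phi(q))\big]\,dq .$$

*Both are fixed points, and $\limsup S_n^\star\le\mathbb E\,r_{\max}$. If $p>0$, then $\liminf S_n^\star\ge\mathbb E\,r_{\min}$. The two bounds agree for all but countably many $p$. The same bounds hold for the Bayes classification accuracy, with each $r$ replaced by $\Phi(\sqrt{\phi^{-1}(r)})$.*

The proof is in Appendix B.2. The integrand compares the effective labels available at a given skill with the labels needed to reach that skill. The loop stops when this surplus first runs out, whereas the Bayes predictor maximizes its integral.

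**Corollary 1.** *In the setting of Theorem 3(ii), let $p>0$. Take any learners whose excess squared loss over the supervised Bayes learner, averaged over $\mu\sim\pi_n$ and $k\le n$, tends to zero. Suppose the fixed point is almost surely unique, which holds if $\mathsf R(\kappa)/\kappa$ is nonincreasing. Let $\hat S_{n,\epsilon}$ be the expected skill of Algorithm 1 with $T$ as in (3). Then*

$$\lim_{\epsilon\to0}\ \limsup_{n\to\infty}\ \big(S_n^\star-\hat S_{n,\epsilon}\big)=0,$$

*and for each $\epsilon$ the number of calls is polynomial in $n$.*

> *If labels have diminishing returns, supervised pretraining followed by looping is Bayes-optimal for SS-ICL.*

## 5 Applications

Both results below are proved in Appendix C.

**One-layer Linear Attention.** Under the isotropic prior, the optimal one-layer model returns the weight vector $\sum_iy_ix_i$ (Li et al., 2025, Theorem 1). A single pass gains nothing from unlabeled data, but the loop makes this model optimal.

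**Proposition 1.** *Let $\mu$ be uniform on the sphere of radius $s$, with $d/n\to\nu\in(0,\infty)$, $m\to\infty$ and $m/n\to p\in[0,1)$. Let $r_+$ be the largest solution of*

$$r=\phi\Big(\frac{s^4\kappa}{s^2\kappa+\nu}\Big),\qquad\kappa=p+(1-p)r .$$

*Then $S_n^\star\to r_+$. The skill of the looped one-layer model also tends to $r_+$, as $n\to\infty$ and then $\epsilon\to0$.*

For $p>0$, this Bayes limit is the one found by Lelarge and Miolane (2019). For $p=0$, it is positive exactly when $s^4>\nu$, the spectral threshold of Baik et al. (2005).

**Sparse Means.** Let $\mu$ have $h=\lceil d^\alpha\rceil$ nonzero entries, each equal to $\pm s/\sqrt h$. Take

$$m=\lceil2\beta h\log d/s^2\rceil,\qquad u=\lceil h^\gamma\rceil,$$

where $0<\alpha<1/2$, $0<\beta<1-\alpha$ and $1<\gamma<2$. Azar and Nadler (2024) give a polynomial-time method for $(\gamma-1)\alpha>1-\alpha-\beta$.

**Proposition 2.** *Define*

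$$e(\beta)=\begin{cases}1-\alpha-2\beta,&\beta\le(1-\alpha)/3,\\[2pt] (1-\alpha-\beta)^2/(4\beta),&\text{otherwise.}\end{cases}$$

*Suppose $(\gamma-1)\alpha>e(\beta)$. For every sufficiently small $\epsilon$ and all large $d$, looping a thresholding learner with $T=2$ takes polynomial time and reaches skill $\phi(s^2)-2\epsilon$ with probability at least $1-\epsilon$.*

Since $e(\beta)<1-\alpha-\beta$ throughout, this region is strictly larger.

## 6 Discussion and Limitations

In the binary GMM, the supervised learning curve determines both what looping can guarantee and what is statistically possible. Both are solutions of (1), so a gap between them requires more than one solution.

The results use two symmetric classes and Gaussian noise of known covariance. Algorithm 1 establishes attainability, but its random search is far too expensive for practice, and we report no experiments. It rewrites features as well as labels, so it does not certify the plain pseudo-labeling loop of Li et al. (2025). Theorem 2 is an oracle bound in which the learner is chosen together with the task, and a particular model may allow more. It remains open whether polynomially many calls always suffice when $m=o(n)$.

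## A Analysis of the Loop

In this appendix, $C$ denotes constants that depend only on $\epsilon$ and $s$. We take $m_0$ large in terms of $\epsilon$ and $s$, so $n$ is large too.

### A.1 Supporting Lemmas

We use the following form of Cauchy–Schwarz twice. If $P'\ll P$, then every event $E$ satisfies

$$P(E)\ge P'(E)^2\big/\mathbb E_P(dP'/dP)^2.\tag{4}$$

**Lemma 1.** *Let $X,X'$ be $\rho$-correlated standard Gaussian vectors, with $\rho=1-\eta$. Let $F$ take values in $[0,1]$, with $\mathbb EF(X')\ge\alpha>0$. Then, with probability at least $1-\delta$,*

$$\mathbb E[F(X')\mid X]\ge(\alpha\delta)^{1/\eta}.$$

**Proof.** Reverse hypercontractivity (Borell, 1982) states that $\mathbb E[G(X)F(X')]\ge(\mathbb EG^\eta)^{1/\eta}(\mathbb EF^\eta)^{1/\eta}$ for nonnegative $F,G$. Let $G$ be the indicator of the set $B$ on which the conclusion fails. Since $F^\eta\ge F$,
$$(\alpha\,\mathbb P(B))^{1/\eta}\le\mathbb E[G(X)F(X')]\le(\alpha\delta)^{1/\eta}.\qquad∎$$

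The next lemma converts any predictor into a weight vector with a small *relative* loss of skill.

**Lemma 2.** *There is a procedure that uses no examples, evaluates a predictor $f$ at $O(dn^7)$ points, and returns a random vector $w$ with the following property. If $S_\mu(f)\ge1/n$, then $S_\mu(w)\ge\rho S_\mu(f)$ with probability at least $1/C$.*

**Proof.** *The procedure.* Let $\tilde f$ be $f$ or $f/2$ with equal probability, and put

$$\ell(z)=\tilde f(z)-\tilde f(-z)-\tfrac12\big(\tilde f(z)^2+\tilde f(-z)^2\big).$$

Then $|\ell|\le3$ and $S_\theta(\tilde f)=\mathbb E\,\ell(\theta+\xi)$ for every $\theta$. For $N=dn$ and independent $\zeta,\zeta_1,\dots,\zeta_N\sim\mathcal N(0,I/2)$, set

$$\chi=\frac2N\sum_{i=1}^N\ell(\zeta+\zeta_i)\,\zeta_i .$$

Let $\hat M$ be the mean of $\chi\chi^\top$ over $n^6$ independent copies. Return $w\sim\mathcal N(0,\hat M)$.

*Choice of scale.* We have $S_\mu(f/2)=S_\mu(f)/2+\mathbb Ef(x)^2/4$. Take $\tilde f=f$ if $\mathbb Ef(x)^2\le2S_\mu(f)$, and $\tilde f=f/2$ otherwise. In both cases

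$$r:=S_\mu(\tilde f)\ge S_\mu(f),\qquad\mathbb E\tilde f(x)^2\le2r .$$

We condition on this choice. The law of $x$ has density at least $e^{-s^2/2}$ with respect to $\mathcal N(0,I)$, so $\mathbb E\,\ell(\xi)^2\le Cr$.

*Moments.* Put $\tilde\ell(z)=\mathbb E\,\ell(z+\zeta_1)$. Given $\zeta$, the vector $\chi$ has mean $\nabla\tilde\ell(\zeta)$, and
$$\|\nabla\tilde\ell(\zeta)\|^2\le2\,\mathbb E[\ell(\zeta+\zeta_1)^2\mid\zeta].$$
Its conditional total variance is at most $18/n\le18r$. Hence $\mathbb E\|\chi\|^2\le Cr$. The summands of $\chi$ have fourth moments $O(d^2)$ and $N\ge d$, so $\mathbb E\|\chi\|^4\le C$. Let $M=\mathbb E\chi\chi^\top$. By Markov's inequality, with probability at least $1/2$,

$$\operatorname{tr}\hat M\le Cr,\qquad\|\hat M-M\|_F\le Cn^{-3}.$$

Fix such an $\hat M$.

*A good direction exists.* A Gaussian change of measure gives $\nabla_\theta S_\theta(\tilde f)=\mathbb E[e^{2\langle\theta,\zeta\rangle-\|\theta\|^2}\chi]$. For $\|\theta\|\le s$ and any $v$, Cauchy–Schwarz then gives $|\langle v,\nabla_\theta S_\theta(\tilde f)\rangle|\le e^{s^2}\sqrt{v^\top Mv}$. Integrating from $\theta$ to $\mu$ and using (2),

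$$r\le\phi(\|\theta\|^2)+e^{s^2}\sqrt{(\mu-\theta)^\top\hat M(\mu-\theta)}+Cn^{-3/2}.\tag{5}$$

Taking $\theta=0$ shows that $\hat M\mu\ne0$. Thus $Q(\tau)=\mu^\top\hat M(\hat M+\tau I)^{-1}\mu$ is positive, continuous and decreasing. Given a small constant $\delta$, choose $\tau>0$ with $\tau=\delta^2Q(\tau)$. Put $Q=Q(\tau)$ and $\theta=\hat M(\hat M+\tau I)^{-1}\mu$. Diagonalizing $\hat M$, and writing $\hat M^+$ for its pseudoinverse, we get

$$\langle\theta,\mu\rangle=Q,\qquad\|\theta\|^2\le Q\le s^2,\qquad(\mu-\theta)^\top\hat M(\mu-\theta)\le\delta^2Q^2,\qquad\theta^\top\hat M^+\theta\le\delta^{-2}.$$

By (5), $r\le(1+C_s\delta)\phi(Q)+Cn^{-3/2}$, where $C_s$ depends only on $s$. Since $r\ge1/n$, a small $\delta$ gives $\phi(Q)\ge(1-\eta/2)r$. In particular $Q\ge r/2$.

*The procedure finds it.* For a constant $B$, consider the event
$$\|w-B\theta\|^2\le4\operatorname{tr}\hat M,\qquad\langle w-B\theta,\mu\rangle\ge0 .$$
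It has probability at least $1/4$ under $\mathcal N(B\theta,\hat M)$. By (4), it has probability at least $e^{-B^2/\delta^2}/16$ under $\mathcal N(0,\hat M)$.

As $\operatorname{tr}\hat M\le CQ$, a large $B$ ensures that this event implies $\|w/B\|\le(1+\delta)\sqrt Q$ and $\langle w/B,\mu\rangle\ge Q$. Then $S_\mu(w)\ge\phi(Q)/(1+\delta)^2\ge\rho r$ for small $\delta$. ∎

### A.2 Proof of Theorem 1

Fix $\mu$ and all labels, including the hidden vector $\mathbf y$. Call round $t$ *good* if

$$S_\mu(w_t)\ge\rho^2r_t-2/n,$$

and call a run *successful* if round $T$ is good. We first show that one run succeeds with probability at least $n^{-CT}$, and then amplify.

**Step 1: Correct guesses.** Define the *guided run* by letting $\hat c_t$ and $\hat b_t$ be $c_t$ and $b_t$ rounded toward zero in $\mathcal G$. Each uniform guess takes this value with conditional probability $1/|\mathcal G|$. Hence

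$$\mathbb P(\text{success})\ge|\mathcal G|^{-2T}\,\mathbb P_{\rm guided}(\text{success}).\tag{6}$$

**Step 2: Reduction to two Brownian motions.** After the noise is added, $U=\rho\mathbf y\mu^\top+\Xi'$ with $\Xi'$ standard Gaussian. Let $A,V$ be the spans of the vectors already multiplied by $U^\top$ and $U$.

Given the history, $P_A^\perp\Xi'P_V^\perp$ is standard Gaussian on $A^\perp\otimes V^\perp$. This follows by induction. The next vector $v_t\in V^\perp$ is determined by the history, so the block splits into the independent parts $P_A^\perp\Xi'v_t$ and $P_A^\perp\Xi'P_{V_t}^\perp$. The run reads only the first part. The step for $a_t$ is the same.

Each vector used in an extension is therefore conditionally Gaussian with identity covariance. Its mean is $\rho\hat c_t\mathbf y+\rho e_t$ for $\Lambda$ and $\rho\hat b_t\mu+\rho e_t'$ for $H$, where

$$e_t=(c_t-\hat c_t)P_{A_{t-1}}^\perp\mathbf y+\hat c_t\sum_{j<t}(\hat b_j-b_j)a_j,\qquad e_t'=(b_t-\hat b_t)P_{V_t}^\perp\mu+\hat b_t\sum_{j\le t}(\hat c_j-c_j)v_j .$$

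In the guided run, rounding errors are at most $n^{-2}$, $|\hat c_t|\le s$ and $|\hat b_t|\le\sqrt n$. Thus $\sum_t(\|e_t\|^2+\|e_t'\|^2)\le1$.

Define the *ideal run* by removing $e_t,e_t'$ from these conditional means and leaving all other steps unchanged. The likelihood ratio of the ideal run to the guided run is a product of conditional Gaussian shift ratios, and its second moment is at most $\exp(1)<3$. By (4),

$$\mathbb P_{\rm guided}(\text{success})\ge\mathbb P_{\rm ideal}(\text{success})^2/3.\tag{7}$$

In the ideal run, each extension appends a fresh piece of Brownian motion, with drift $\mu$ for $H$ and $\mathbf y$ for $\Lambda$. Its duration is determined by the past. We may therefore draw two independent Brownian motions $H^\circ,\Lambda^\circ$ with these drifts in advance, and let each extension reveal the next piece. The remaining randomness of the run is independent of both.

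**Step 3: Two typical events.** Fix $k\le n$ with $R(k)\ge2/n$. The vector $\bar z$ built from $H^\circ(k/\rho^2)$ has law $\mathcal N(\mu,I/k)$, so the submitted prompt has exactly the law of $D_k$. Skill is at most one, so the learner has skill at least $\rho R(k)$ with probability at least $\eta R(k)$. By Lemma 2, the resulting $w$ satisfies

$$S_\mu(w)\ge\rho^2R(k)\tag{8}$$

with probability at least $1/(Cn)$.

The standardized noises in $\bar z$ and in $H^\circ(k/\rho^2)$ are $\rho$-correlated. Apply Lemma 1 with $\delta=1/(8n)$ and take a union bound over $k$; the case $k=0$ does not involve $H^\circ$. With probability at least $3/4$:

(E1) For every such $k$, a call of size $k$ satisfies (8) with conditional probability at least $n^{-C}$ given $H^\circ$.

Next fix $q=\rho^j\le s^2$ with $u'\phi(q)\ge\eta m$. The variables $\omega_i=y_i\tanh\Lambda_i^\circ(q)$ are i.i.d. and bounded by one, and $\mathbb E\omega_i=\mathbb E\omega_i^2=\phi(q)$. By Chebyshev's inequality, both $\sum\omega_i$ and $\sum\omega_i^2$ lie within a factor $1\pm\eta$ of $u'\phi(q)$, except with probability $2/(\eta^2u'\phi(q))$. Since $\phi(q)\ge q/C$ and the grid is geometric, these probabilities sum to at most $C/m\le1/4$. So, with probability at least $3/4$:

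(E2) For every grid value $0<q\le s^2$,
$$\frac{\langle\mathbf y,\tanh\Lambda^\circ(q)\rangle^2}{\|\tanh\Lambda^\circ(q)\|^2}\ge\rho^3u'\phi(q)-\eta m .$$

**Step 4: Progress in the ideal run.** Fix paths satisfying (E1) and (E2), and suppose round $t-1$ is good. Since $w_{t-1}\in V_{t-1}$, we have $\phi(\|P_{V_{t-1}}\mu\|^2)\ge\rho^2r_{t-1}-2/n$. Also $|\Lambda|\ge\rho^2\|P_{V_{t-1}}\mu\|^2-C/n$. The rounded time $q$ of that round therefore satisfies $\phi(q)\ge\rho^5r_{t-1}-C/n$.

The vector $\tanh\Lambda^\circ(q)$ lies in $A_{t-1}$, and $u'\ge\rho u$. By (E2),

$$\|P_{A_{t-1}}\mathbf y\|^2\ge\rho^9ur_{t-1}-\eta m-C .$$

Using $m'\ge\rho m$ and $m\ge m_0$, at the start of round $t$ we get

$$\rho^2|H|\ge\rho^4\big(m'+\|P_{A_{t-1}}\mathbf y\|^2-1\big)\ge(1-13\eta)(m+ur_{t-1}).$$

This bound also holds for $t=1$.

If $r_t<2/n$, round $t$ is automatically good. Otherwise, since $13\eta=\epsilon$, some admissible $k$ has $R(k)=r_t$. It is drawn with probability at least $1/(n+1)$. By (E1), round $t$ is good with conditional probability at least $n^{-C}$.

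Thus $\mathbb P_{\rm ideal}(\text{success})\ge n^{-CT}/2$. By (6) and (7), an actual run succeeds with probability at least $n^{-CT}$, after enlarging $C$.

**Step 5: Amplification and validation.** The noise in the given features and the noise seen by one run are $\rho$-correlated. By Lemma 1, with probability at least $1-1/n$ over the data, each run succeeds with conditional probability at least $n^{-(CT+1)/\eta}$. For large $C_0$, at least one run succeeds with probability at least $1-2/n$.

The outputs are independent of the held-out examples. For a unit vector $w$, the variable $\langle w,x\rangle^2$ is subexponential with mean $1+\langle w,\mu\rangle^2$. The selection set has at least $\eta n/2-2$ points, and the logarithm of the number of runs is $O(\sqrt n\log n)$. By Bernstein's inequality, all empirical means are within $\eta$ of their expectations with probability at least $1-1/n$. The selected $w$ then satisfies $S_\mu(w)\ge r_T-5\eta$.

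Finally, $\hat c-\langle w,\mu\rangle$ is centered Gaussian with variance at most $C/m$. The skill of $\tanh(\hat c\langle w,x\rangle)$ is at least $S_\mu(w)-C|\hat c-\langle w,\mu\rangle|$. For large $m_0$, it is at least $r_T-\epsilon$ with total probability at least $1-\epsilon$.

**Step 6: The number of rounds.** The sequence $K_t=m+ur_t$ is nondecreasing and lies in $[m,n]$. For the stated $T$, some $t<T$ must satisfy $(1-\epsilon)K_{t+1}\le K_t$. Then
$$\bar R((1-2\epsilon)K_{t+1})\le\bar R((1-\epsilon)K_t)=r_{t+1},$$
so $r_{\rm loop}\le r_{t+1}\le r_T$. ∎

### A.3 Proof of Theorem 2

We work in dimension $d+1$. Here $o(1)$ refers to $d\to\infty$ with $n$ fixed.

**Construction.** Put $q_0=\phi^{-1}(r)$ and $\tau=s^2-q_0$. Since $\phi$ is 1-Lipschitz, $\tau\ge\epsilon$. Take

$$\mu=(\sqrt{q_0},\theta),\qquad\theta\sim\mathcal N(0,\tau_dI_d/d),\qquad\tau_d=\tau(1-d^{-1/4}).$$

Condition on $\tau(1-2d^{-1/4})\le\|\theta\|^2\le\tau$. This event has probability $1-o(1)$, so we may ignore the conditioning when proving (ii).

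Given a prompt, the learner normalizes the last $d$ coordinates of $\sum_iy_ix_i$ to get a vector $h$. It returns $\tanh\langle\mu,x\rangle$ if

$$\sqrt d\,\langle h,\theta\rangle\ge\tau\sqrt{(1+\epsilon/2)K}.\tag{9}$$

Otherwise it returns $f_0(x)=\tanh(\sqrt{q_0}\,x^{(1)})$, where $x^{(1)}$ is the first coordinate.

**Proof of (i).** The two outputs have skills $\phi(\|\mu\|^2)=\phi(s^2)-o(1)$ and $r$. On a genuine prompt of length $k\ge1$, the left side of (9) converges in law to $\tau\sqrt k+\sqrt\tau g$. For $k\ge(1+\epsilon)K$, the test therefore fails with probability at most $e^{-K/C}+o(1)$.

**Proof of (ii).** Let $Z\in\mathbb R^{n\times d}$ hold the last $d$ coordinates of all features, and let $\mathbf y\in\{\pm1\}^n$ hold all labels. Let $P_0$ be the posterior of $\mathbf y$ given only the first coordinates and the visible labels. It is a product measure, and its mean $\bar{\mathbf y}$ satisfies $\mathbb E\|\bar{\mathbf y}\|^2=m+ur=K$.

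Given all the data and $\mathbf y$,

$$\theta\sim\mathcal N(\omega Z^\top\mathbf y,\ \omega I),\qquad\omega=(d/\tau_d+n)^{-1}.$$

The posterior of $\mathbf y$ is proportional to $P_0(\mathbf y)\exp(\omega\,\mathbf y^\top ZZ^\top\mathbf y/2)$. With probability $1-o(1)$ we have $ZZ^\top/d=I_n+o(1)$. Since $\|\mathbf y\|^2=n$, this posterior then equals $(1+o(1))P_0$.

Run the procedure against a dummy learner that always returns $f_0$. Each of its prompts is then a function of the data and of independent randomness. For the corresponding $h$, under the posterior,

$$\sqrt d\,\langle h,\theta\rangle=\langle a,\mathbf y\rangle+(1+o(1))\sqrt\tau\,g,\qquad a=\omega\sqrt d\,Zh,\qquad\|a\|\le(1+o(1))\tau .$$

Put $\delta=\epsilon/20$. We use three bounds.

- By Bernstein's inequality, $\|\bar{\mathbf y}\|^2\le(1+\delta)K$ except with probability $e^{-\delta^2K/3}$.
- By Hoeffding's inequality, $\langle a,\mathbf y-\bar{\mathbf y}\rangle\le\delta\sqrt K\|a\|$ except with posterior probability $2e^{-\delta^2K/2}$.
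- We have $g\le\delta\sqrt{\tau K}$ except with probability $e^{-\delta^2\tau K/2}$.

When all three hold, (9) fails, because $\sqrt{1+\delta}+2\delta<\sqrt{1+\epsilon/2}$. Take $c$ small and $K_0,d$ large. A union bound over $e^{cK}$ prompts shows that the real and dummy executions coincide except with probability $e^{-cK}/8$.

The dummy execution sees only the data. Applying the posterior formula with the test point as an extra unlabeled row shows that the posterior mean of its label is $f_0(x)+o(1)$ in probability. The dummy execution thus has expected skill at most $r+o(1)$. Since skill lies in $[-3,1]$, claim (ii) follows. ∎

## B Analysis of the Bayes Predictor

Constants in this appendix depend only on $s$.

### B.1 Supporting Lemma

Draw $\mu\sim\pi_n$ and two streams of examples, one labeled and one unlabeled. Let $\mathcal D_{k,j}$ contain the first $k$ labeled and the first $j$ unlabeled examples. Let $\bar\mu_{k,j}$, $\Sigma_{k,j}$ and $f_{k,j}$ be the posterior mean, posterior covariance and Bayes predictor. Put

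$$q_{k,j}=\|\bar\mu_{k,j}\|^2,\qquad\Gamma_{k,j}=\mathbb E\|\Sigma_{k,j}\|_F.$$

Represent a labeled example by $z=yx$, and define the log-likelihood ratio against pure noise:

$$L_{k,j}=\log\int\prod_{i\le k}e^{\langle\theta,z_i\rangle-\|\theta\|^2/2}\prod_{i\le j}\cosh\langle\theta,x_i\rangle\,e^{-\|\theta\|^2/2}\ \pi_n(d\theta).$$

Let $\psi(q)=\mathbb E\log\cosh(q+\sqrt q\,g)-q/2$. Gaussian integration by parts gives $\psi'=\phi/2$.

**Lemma 3.** *For every prior and all $k,j$:*

*(a) $\sum_{k\ge0}\Gamma_{k,j}^2\le s^2(1+s^2)$.*

*(b) The increments of $L$ have bounded second moments given $(\mu,\mathcal D_{k,j})$, and*
$$\mathbb E[L_{k+1,j}-L_{k,j}\mid\mathcal D_{k,j}]=q_{k,j}/2+O(\|\Sigma_{k,j}\|_F),$$
$$\mathbb E[L_{k,j+1}-L_{k,j}\mid\mathcal D_{k,j}]=\psi(q_{k,j})+O(\|\Sigma_{k,j}\|_F).$$

*(c) $\mathbb E(q_{k,j}-q_{k',j})_+\le2s\sqrt{\Gamma_{k,j}}$ for $k'\ge k$.*

*(d) $\mathbb E|S_\mu(f_{k,j})-\phi(q_{k,j})|=O(\sqrt{\Gamma_{k,j}})$. The Bayes accuracy is $\mathbb E\,\Phi(\sqrt{q_{k,j}})+O(\Gamma_{k,j})$.*

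*(e) $\operatorname{Var}(L_{k,j}\mid\mu)\le s^2(k+j)$.*

**Proof.** We drop the indices $k,j$.

(a) Given $\mathcal D$, the update $\bar\mu_{k+1,j}-\bar\mu$ has second moment at least that of the best linear update $\Sigma(I+\Sigma)^{-1}(z-\bar\mu)$. The latter equals $\operatorname{tr}(\Sigma^2(I+\Sigma)^{-1})\ge\|\Sigma\|_F^2/(1+s^2)$. The updates are martingale increments, so their second moments sum to at most $s^2$.

(b) Let $P$ be the law of a new $z$ given $\mathcal D$, and let $P_0=\mathcal N(\bar\mu,I)$. For independent posterior draws $\theta,\theta'$,

$$\chi^2(P\,\|\,P_0)=\mathbb E\,e^{\langle\theta-\bar\mu,\,\theta'-\bar\mu\rangle}-1=O(\|\Sigma\|_F^2).\tag{10}$$

Indeed, the exponent is bounded, has mean zero, and has second moment $\|\Sigma\|_F^2$.

The labeled increment is $\log(dP/dP_0)(z)+\langle\bar\mu,z\rangle-q/2$, whose mean is $\mathrm{KL}(P\|P_0)+q/2$. The unlabeled increment is the log-ratio of the sign-symmetrized versions of $P$ and $P_0$, plus $\log\cosh\langle\bar\mu,x\rangle-q/2$. The first term has mean between $0$ and $\mathrm{KL}(P\|P_0)$. The rest has mean $\psi(q)+O(\|\Sigma\|_F)$ by (10) and Cauchy–Schwarz. Since $\mathrm{KL}\le\chi^2$ and $\|\Sigma\|_F\le s^2$, both formulas follow.

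Either increment $\Delta$ satisfies $\mathbb E[e^\Delta\mid\mu,\mathcal D]\le e^{s^2}$. The labeled one is at least $\langle\bar\mu,z\rangle-s^2/2$ by Jensen's inequality, and the unlabeled one is at least $-s^2/2$. This bounds their second moments.

(c) We have $q-q_{k',j}\le-2\langle\bar\mu,\bar\mu_{k',j}-\bar\mu\rangle$. By conditional Jensen,

$$\mathbb E\langle\bar\mu,\bar\mu_{k',j}-\bar\mu\rangle^2\le\mathbb E\langle\bar\mu,\mu-\bar\mu\rangle^2=\mathbb E\,\bar\mu^\top\Sigma\bar\mu\le s^2\Gamma.\tag{11}$$

(d) By (10), the laws of $(x,y)$ under $P$ and $P_0$ are within total variation $O(\|\Sigma\|_F)$. This gives the claim about accuracy. The conditional means of $y$ under these laws are $f$ and $f_0=\tanh\langle\bar\mu,x\rangle$. Hence

$$\mathbb E_P|f-f_0|=\mathbb E_P[(y-f_0)\operatorname{sgn}(f-f_0)]=O(\|\Sigma\|_F),$$

because the middle expectation vanishes under $P_0$. Finally, $S_\mu(f_0)=\phi(q)+O(|\langle\bar\mu,\mu\rangle-q|)$, and (11) applies.

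(e) Given $\mu$ and the labels, the gradient of $L$ with respect to each noise vector has norm at most $s$. Apply the Gaussian Poincaré inequality. ∎

### B.2 Proof of Theorem 3

**Step 1: The limiting equation.** Define $G_n(k/n,j/n)=\mathbb E[L_{k,j}\mid\mu]/n$ and interpolate bilinearly on $[0,2]\times[0,1]$. By Lemma 3(b), these random functions are uniformly Lipschitz, and they vanish at the origin. They are therefore tight in the uniform norm. Pass to a subsequence along which $G_n$ converges in law to some $G$.

For $0<h\le1/2$, put

$$q_n(a,b)=q_{\lfloor an\rfloor,\lfloor bn\rfloor},\qquad D_hG(a,b)=\frac2h\big(G(a+h,b)-G(a,b)\big).$$

By Lemma 3(a), the average of $\sqrt{\Gamma_{k,j}}$ over $k\le2n$ is $O(n^{-1/4})$, uniformly in $j$. Now sum the increments in Lemma 3(b). Their martingale parts are $O(\sqrt n)$ in $L^2$, and so is $L-\mathbb E[L\mid\mu]$ by Lemma 3(e). For fixed $h$, uniformly in $a\le3/2$ and $b\le1$, we obtain

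$$\mathbb E\Big|D_hG_n(a,b)-\frac1h\int_0^hq_n(a+t,b)\,dt\Big|\to0,\tag{12}$$

$$\mathbb E\int_0^1\Big|G_n(a,b)-G_n(a,0)-\int_0^b\psi(q_n(a,b'))\,db'\Big|\,da\to0.\tag{13}$$

Lemma 3(c) gives, uniformly in $0\le t\le1/2$ and $b$,

$$\mathbb E\int_0^{3/2}\big(q_n(a,b)-q_n(a+t,b)\big)_+\,da\to0.\tag{14}$$

By (12), (14) and continuity, almost surely $0\le D_hG(a,b)\le D_hG(a+h,b)\le s^2$ for all $a,b\in[0,1]$ and all $h$. Thus $G$ is convex in $a$, and its right derivative defines a function $q=2\partial_aG\in[0,s^2]$ that is nondecreasing in $a$.

Apply the identity $|x|=x+2(-x)_+$ to $q_n(a+t,b)-q_n(a,b)$. The integral of this difference over $a\in[0,1]$ is at most $s^2t$. Together with (12) and (14), this gives

$$\mathbb E\int_0^1|q_n(a,b)-D_hG_n(a,b)|\,da\le s^2h+o(1).\tag{15}$$

Let $n\to\infty$ and then $h\to0$. By the approximation theorem for weak convergence (Billingsley, 1999, Theorem 3.2), $q_n$ converges in law to $q$, jointly with $G_n$. This holds in $L^1([0,1]^2)$, and in $L^1[0,1]$ for each fixed $b$. Passing to the limit in (13) shows that, almost surely,

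$$\partial_bG=\psi(2\partial_aG)\quad\text{a.e. on }[0,1]^2.\tag{16}$$

By Lemma 3(d) and (15), $S_\mu(f_{\lfloor an\rfloor,0})$ is within $s^2h+o(1)$ of $\phi(D_hG_n(a,0))$ in expected $L^1$ norm, where the argument of $\phi$ is clipped to $[0,s^2]$. The latter quantity is a function of $\mu$. By Jensen's inequality, the same bound holds for $\mathsf R_n(a)=\mathbb E[S_\mu(f_{\lfloor an\rfloor,0})\mid\mu]$. Hence $\mathsf R_n$ converges in law to $\mathsf R=\phi(q(\cdot,0))$, which proves (i).

**Step 2: Solving the equation.** Fix a realization of $G$ and define

$$F(a,b)=\max_{0\le c\le s^2}\Big\{\frac{ac}2+b\,\psi(c)-\frac12\int_0^1\big(c-q(\kappa,0)\big)_+\,d\kappa\Big\}.\tag{17}$$

At $b=0$ the maximum is attained at $c=q(a,0)$, so $F(a,0)=\frac12\int_0^aq(\kappa,0)\,d\kappa=G(a,0)$. The function $F$ is convex and Lipschitz. Where it is differentiable, its gradient is $(c/2,\psi(c))$ for the maximizer $c$. Hence $F$ also solves (16).

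Put $W=G-F$. Since $\psi'=\phi/2$, we have $\partial_bW=v\,\partial_aW$ almost everywhere, where

$$v=\int_0^1\phi\big(2t\,\partial_aG+2(1-t)\,\partial_aF\big)\,dt .$$

The function $v$ is nondecreasing in $a$, and $0\le v\le\bar\phi:=\phi(s^2)<1$. Let $\ell=1-\bar\phi b$. For almost every $b$, integration by parts gives

$$\frac d{db}\int_0^\ell|W|\,da=\int_0^\ell v\,\partial_a|W|\,da-\bar\phi\,|W(\ell,b)|\le\big(v(\ell-,b)-\bar\phi\big)|W(\ell,b)|\le0 .$$

The omitted terms, $-v(0+,b)|W(0,b)|$ and $-\int|W|\,dv$, are nonpositive. As $W(\cdot,0)=0$, we conclude that $G=F$ wherever $a+\bar\phi b\le1$. In particular, $q(a,b)$ is a maximizer in (17) whenever $a+\bar\phi b<1$. This includes all points of the square near $(p,1-p)$.

**Step 3: The Bayes risk.** At $(a,b)=(p,1-p)$, the objective in (17) equals $\Psi(\phi(c))/2$. Bayes skill is nondecreasing in both sample sizes. With $b_\delta=\min(1,1-p+\delta)$, Lemma 3(d) and Step 1 therefore give

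$$\limsup_nS_n^\star\le\frac1\delta\int_{p+\delta}^{p+2\delta}\mathbb E\,\phi(q(a,b_\delta))\,da .$$

As $\delta\to0$, every limit point of these values of $q$ is a maximizer at $(p,1-p)$. The reverse Fatou lemma yields $\limsup S_n^\star\le\mathbb E\,r_{\max}$. For $p>0$, using $a\in[p-2\delta,p-\delta]$ and $b=1-p-\delta$ gives the lower bound. The argument for accuracy is identical. These bounds depend only on the law of $\mathsf R$, so they hold along the whole sequence in (ii).

At a maximizer $r$, the one-sided derivatives of $\Psi\circ\phi$ give

$$\mathrm{Leb}\{\mathsf R<r\}\le p+(1-p)r\le\mathrm{Leb}\{\mathsf R\le r\}.$$

At either endpoint the missing inequality holds automatically. Since $\mathsf R$ is nondecreasing, $r$ is a fixed point.

Finally, $\partial_p\Psi$ is strictly increasing in $r$, so $r_{\max}(p)\le r_{\min}(p')$ for $p<p'$. The intervals $(\mathbb E\,r_{\min},\mathbb E\,r_{\max})$ for different $p$ are thus disjoint, and only countably many are nonempty. ∎

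### B.3 Proof of Corollary 1

The excess squared loss of a predictor $f$ is $\mathbb E(f-f_{k,0})^2$, and $\mathbb E|S_\mu(f)-S_\mu(f_{k,0})|\le4\,\mathbb E|f-f_{k,0}|$. The learners' curves therefore converge in law to the same $\mathsf R$. By Skorokhod's representation, assume they converge almost surely in $L^1$. Then $\liminf\bar R(\kappa_nn)\ge\mathsf R(\kappa-)$ whenever $\kappa_n\to\kappa\in(0,1)$.

The map $\kappa\mapsto\mathsf R(\kappa-)$ is lower semicontinuous. Hence $r=\liminf_{\epsilon\to0}\liminf_nr_{\rm loop}$ satisfies

$$\mathsf R\big((p+(1-p)r)-\big)\le r .$$

The smallest nonnegative number with this property is a fixed point: either it is zero, or the inequality fails at every smaller number. By uniqueness, it equals $r_{\max}$. Theorem 1, Fatou's lemma and Theorem 3 give the claim. The number of rounds $T$ is bounded because $p>0$.

If $\mathsf R(\kappa)/\kappa$ is nonincreasing, then $\mathsf R$ is continuous on $(0,1)$. A fixed point then satisfies $1=p/\kappa+(1-p)\mathsf R(\kappa)/\kappa$. The right side is strictly decreasing in $\kappa$, so the fixed point is unique. ∎

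## C Analysis of the Applications

In this appendix $\bar z=k^{-1}\sum_iy_ix_i\sim\mathcal N(\mu,I/k)$.

### C.1 Proof of Proposition 1

As $k,d\to\infty$, in probability,

$$\frac{\langle\bar z,\mu\rangle}{\|\bar z\|}=(1+o(1))\sqrt{q_k},\qquad q_k=\frac{s^4k}{s^2k+d}.\tag{18}$$

By rotational symmetry, the supervised posterior mean is parallel to $\bar z$. Its norm is the conditional expectation of the left side of (18). Lemma 3(a) and (d) then show that $\mathsf R(\kappa)=\phi(s^4\kappa/(s^2\kappa+\nu))$. By Theorem 3, $\limsup S_n^\star\le r_+$.

For the one-layer model, (18) and the concavity of $\phi$ give $\bar R(k)\ge(1-o(1))\phi(q_k)$, uniformly over $k\ge m/2$. Fix $0<r'<r_+$. Strict concavity of $\mathsf R$ gives $\mathsf R(p+(1-p)r')>r'$.

Consider $\phi(q_k)$ at $k=(1-2\epsilon)(m+ur)$ as a function of $r$. It is concave and positive at zero. For some $\delta>0$, all small $\epsilon$ and all large $n$, it exceeds $(1+\delta)r'$ at $r'$. It therefore exceeds $(1+\delta)r$ on all of $[0,r']$, so $r_{\rm loop}\ge r'$ for large $n$. Theorem 1 gives the matching lower bound as $r'\uparrow r_+$. If $r_+=0$, use $r_{\rm loop}\ge0$. ∎

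### C.2 Proof of Proposition 2

Put $\beta'=(1-\epsilon)\beta$, with $\epsilon$ small enough that $e(\beta')<(\gamma-1)\alpha$. The learner returns

$$w_j=\operatorname{sgn}(\bar z_j)\,\mathbf 1\big\{\sqrt k\,|\bar z_j|\ge\sqrt{2t\log d}\big\}.$$

It uses $t=\min\{4\beta',(1-\alpha+\beta')^2/(4\beta')\}$ for $k\le m$, and $t=2$ otherwise. Note that $t>\beta'$.

Take $k=\lfloor(1-\epsilon)m\rfloor$. The number $N_1$ of support coordinates selected with the correct sign is binomial with mean $d^{\alpha-(\sqrt t-\sqrt{\beta'})^2+o(1)}$. The number selected with the wrong sign has a polynomially smaller mean. The number $N_0$ of selected null coordinates has mean $d^{1-t+o(1)}$.

For both choices of $t$, substitution gives

$$1-t\ \ge\ \alpha-(\sqrt t-\sqrt{\beta'})^2\ \ge\ \alpha-e(\beta')\ >\ 0 .$$

Thus $N_0$ and $N_1$ concentrate, and with probability $1-o(1)$,

$$\frac{\langle w,\mu\rangle^2}{\|w\|^2}=(1+o(1))\frac{s^2N_1^2}{h(N_0+N_1)}=d^{-e(\beta')+o(1)}.$$

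Hence $r_1\ge d^{-e(\beta')-o(1)}$, and $(1-\epsilon)ur_1\ge hd^{\,c}$ for some $c>0$ and all large $d$. With $k=\lfloor hd^{\,c}\rfloor$ and $t=2$, a union bound shows that the learner recovers the signed support exactly with probability $1-o(1)$. So $r_2=\phi(s^2)-o(1)$. Theorem 1 with $T=2$ gives the claim, since $n$ is polynomial in $d$. ∎
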